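# Monotonic sweeps can be exponentially slower than non-monotonic ones in quantum annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we show that a monotonic control, which costs little in the adiabatic passage of a two-level system, can cost exponential time in a many-spin system. We study closed-system annealing with a uniform transverse field and a single control. The schedule may contain arbitrary pauses and jumps, tailored to the instance.

We construct a nearest-neighbour Ising chain of $n$ spins, with couplings spanning a polynomial range, on which every monotonic schedule of duration up to $e^{cn}$ finds the ground state with probability at most $1/2+o(1)$. A polynomial-time schedule that turns back once finds it with probability $1-o(1)$. For $\sqrt N$ uncoupled chains with $N$ spins in total, the monotonic success probability is $O(2^{-\sqrt N})$ for all durations up to $e^{c\sqrt N}$.

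We also show that no fixed number of reversals is enough in general. For every $r$ there is an unweighted satisfiability problem, with clauses on $O(\log(r+2))$ bits, on which schedules with $r$ reversals need exponential time to reach probability $2/3$, while a larger constant number of reversals succeeds in constant time.

## 1. Introduction

Adiabatic passage transfers a quantum system between ground states by sweeping one parameter in one direction. For a two-level system with a constant transverse field, the sweep can be shortened by shaping it [1, 2]. The time-optimal control is not monotonic [3]. However, Stefanatos and Paspalakis [4] showed that an on-off modulation of the Roland-Cerf protocol reaches perfect fidelity with a monotonic detuning, in times of the order of the inverse gap. Their optimization has a characteristic constraint: monotonicity fixes the pulse area, which is the total angle through which the field turns.

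For many spins, a monotonic sweep is ordinary, or forward, quantum annealing [5, 6]. Non-monotonic schedules, including reverse annealing and bang-bang control, have been proposed as more powerful alternatives [7]. It is natural to ask whether monotonicity remains nearly free, or whether turning back can save exponential time.

Exponentially small gaps obstruct slow sweeps [8–11], but they do not answer this question, because a fast monotonic sweep can succeed in spite of them [12, 13]. Bapat and Jordan [14] separated bang-bang control exponentially from adiabatic sweeps. Optimized and interference-based schedules bypass the small gap of a frustrated Ising ring [15, 16], and a non-monotonic transverse field is computationally universal [17]. Lower bounds valid for all schedules [18, 19] cannot distinguish the two classes. Monotonicity has been used to prove an energy inequality [20] and to exclude noise cancellation in two-level sweeps [21]. We know of no earlier exponential separation between non-monotonic schedules and *all* monotonic ones.

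In the present work we prove such separations by extending the area constraint of Ref. [4] to many-body systems. We construct an observable that commutes with the instantaneous Hamiltonian up to an exponentially small error. Success requires it to change sign, but one sweep turns it through too small an angle, and pauses do not help. We obtain two main results:

- An infinite hierarchy in the number of reversals, for unweighted satisfiability problems whose clause size grows logarithmically with that number (Theorem 1).
- The asymptotically optimal success probability of an Ising chain as a function of the pulse area, for schedules with few reversals and durations from polynomial to exponential (Theorem 2). The couplings of the chain span a polynomial range.

The instances are easy for classical algorithms. The results compare schedules applied to the same Hamiltonian.

The paper is organized as follows. Sec. 2 gives the area bound and a simple example. Sec. 3 proves the hierarchy. Sec. 4 formulates the control problem for the chain, Sec. 5 constructs its conserved quantity, and Sec. 6 gives the optimal pulse-sequences. Sec. 7 concludes.

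## 2. Area bound for a sweep with a single control

Let $X_j,Y_j,Z_j$ be Pauli operators and let $H_P$ be diagonal in the $Z$ basis. We consider

$$
H(s)=-(1-s)\sum_jX_j+sH_P=sH_\Gamma,\qquad H_\Gamma=H_P-\Gamma\sum_jX_j,\qquad \Gamma=\frac{1-s}{s}. \tag{1}
$$

The system starts with every spin in $|+\rangle$. The success probability $p$ is the final population of the ground state of $H_P$.

A *schedule* is a function $s:[0,T]\to[0,1]$, extended by $s=0$ before time $0$ and $s=1$ after time $T$. It has *at most $r$ reversals* if the extended function splits into $2r+1$ monotonic stretches. Monotonic schedules have $r=0$. Pauses and jumps are allowed. A Hamiltonian $-A(t)\sum_jX_j+B(t)H_P$ with $A,B\ge0$ takes the form (1) in the rescaled time $\int(A+B)\,dt$.

Throughout, $c$ and $C$ are positive constants independent of the system size and the schedule, and the system size is sufficiently large.

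The following lemma is a version, for almost conserved observables, of the known path-length bound on nonadiabatic error [22].

**Lemma 1.** *Let $Q(\Gamma)$, $0\le\Gamma\le\infty$, be Hermitian, with $Q^2=1$ and $\|[H(s),Q(\Gamma(s))]\|\le\eta$ for every $s$. Put*

$$
\vartheta(t)=\arccos\langle\psi(t)|Q(\Gamma(t))|\psi(t)\rangle .
$$

*During an interval of duration $t$, the angle $\vartheta$ changes by at most $\Lambda+\eta t$, where $\Lambda$ is the operator-norm length of the path traced by $Q$. A jump of the schedule traces the whole range that it skips, and a discontinuity of $Q$ of norm $\varepsilon$ contributes $\pi\varepsilon/2$.*

*Proof.* The number $\vartheta$ is the spherical distance between the unit vectors $\psi$ and $Q\psi$. Suppose first that the schedule is piecewise constant. On a constant piece with propagator $U$, the vector $U^\dagger QU\psi$ moves with speed at most $\eta$. At a step, $Q\psi$ moves a spherical distance no larger than the length traced by $Q$. The triangle inequality gives the claim.

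A general schedule is an $L^1$ limit of staircases that sample it and have the same endpoint values. Their propagators converge, and their lengths do not exceed $\Lambda$. ∎

As a first example take one spin with $H_P=Z$, and let $Q=\sin\theta\,X-\cos\theta\,Z$ with $\tan\theta=\Gamma$. Here $\eta=0$, and every monotonic schedule has $\Lambda=\pi/2$. Thus $\langle Z\rangle\le0$ at the end, and also at every earlier time, since the schedule may be cut short. This is also a special case of the inequality in Ref. [20].

Now consider a variant of the problem in Ref. [8],

$$
H_P=\sum_{j=1}^NZ_j-8N\,|{\Uparrow}\rangle\langle{\Uparrow}|,
$$

whose ground state $|{\Uparrow}\rangle$ has all spins up. Without the projector the spins evolve independently, and a monotonic schedule keeps the amplitude of $|{\Uparrow}\rangle$ at most $2^{-N/2}$. Duhamel's formula therefore gives

$$
\sqrt p\le(1+8NT)\,2^{-N/2}.
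$$

In contrast, holding $s=1$ for time $3\pi/4$ turns every spin to $-y$, and then holding $s=0$ for time $\pi/4$ gives $p=1$.

This example relies on an $N$-body term that the state does not feel. With local interactions every term acts on the state, and its effect must be controlled for exponentially long times.

## 3. Hierarchy of reversals for the bush of implications

Take $q$ *root* spins and $k$ *leaves*. Let $P=|w\rangle\langle w|$ project on the state with all root spins up, and let $W$ count the leaves that are down. Define

$$
H_P=1-P+PW. \tag{2}
$$

One clause requires all root bits to be true, and $k$ clauses say that their conjunction implies each leaf. The unique ground state has all spins up. For $q=1$ this is the two-body bush of implications of Farhi, Goldstone and Gutmann [9], for which Ref. [14] obtains a constant success probability with bang-bang control. In this section constants may depend on $q$.

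**Theorem 1.** *Fix $q\ge1$ and consider (2).*

*(a) Every schedule of duration $T$ with at most $r$ reversals satisfies*

$$
\arcsin\sqrt p\le(2r+1)\big(\ell_q+Ck^{-1/2}\big)+CTe^{-ck}, \tag{3}
$$

*where $\ell_1=\pi/4$ and $\ell_q\le40\cdot2^{-q/2}$.*

*(b) There is a number $r_q$, independent of $k$, and a schedule with at most $r_q$ reversals and duration at most $C$ for which $p\ge1-C/k$. One can take $r_1=3$.*

Given $r$, choose $q=O(\log(r+2))$ with $(2r+1)\ell_q\le\pi/4$. Then $r$ reversals need exponential time to reach $p=2/3$, whereas $r_q$ reversals need constant time. For $r=0$ we may take $q=1$.

Using $M$ uncoupled copies replaces $p$ by $p^M$. Take $M$ to be a small constant times $k$, so that there are $N=\Theta(k^2)$ spins. Schedule (b) still has $p\ge0.99$, while $r$ reversals give $p\le e^{-c\sqrt N}$ for all $T\le e^{c\sqrt N}$.

*Proof of (a).* We work in the subspace symmetric under permutations of the root spins and of the leaves. Put

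$$
S=\sum_{\rm leaves}Z_j,\qquad K=\sum_{\rm leaves}\frac{1-X_j}{2},\qquad a=\frac k2-1,\qquad x=\frac{\Gamma}{a}.
$$

Up to a scalar,

$$
H_\Gamma=a\,h(x)+2\Gamma K+V,\qquad h(x)=P-x\sum_{\rm root}X_j,\qquad V=-\tfrac12PS.
$$

We first bound the path length of the ground state of $h$. We then correct this state to an almost exact eigenvector of $H_\Gamma$.

*The root.* Let $e_j$ be the symmetric root state with $j$ spins in $|-\rangle$. Since $P$ has rank one, the ground state of $h(x)$ is proportional to

$$
e_0-\sum_{j=1}^q\binom qj^{1/2}\frac{E}{2j-E}\,e_j,\qquad\text{where}\qquad 2^qx=\frac1E-\sum_{j=1}^q\binom qj\frac1{2j-E}. \tag{4}
$$

As $x$ decreases from $\infty$ to $0$, the parameter $E$ increases from $0$ to a value $E_*$. The second equation gives $E_*\le1$ and $E_*\le2q/(2^q-1)$. The squared norm of the $E$-derivative of the vector in (4) is at most

$$
4\sum_{j\ge1}\binom qj j^{-2}\le\frac{96\cdot2^q}{q^2},
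$$

where we used $j^{-2}\le6/[(j+1)(j+2)]$. This vector has norm at least one, so normalizing it does not lengthen its path. The length $\ell_q$ of the normalized path is therefore at most $40\cdot2^{-q/2}$. For $q=1$ we have $E_*=1$ and $\ell_1=\pi/4$.

Let $|i\rangle$, $0\le i\le q$, be real unit eigenvectors of $h(x)$ in increasing order, with excitation energies $\Delta_i$. The matrix $h(x)$ is tridiagonal in the symmetric $Z$ basis, and its spectrum is simple for $0<x<\infty$. The spectrum of $h/x$ at $x=\infty$ is also simple. At $x=0$ the first $q$ eigenvectors are orthogonal to $w$, and their degeneracy is completely lifted at first order, again by a tridiagonal matrix.

By analytic perturbation theory [23], the eigenvectors are analytic on $[0,\infty]$, with $1/x$ as the coordinate at infinity. The functions $\Delta_i/x$ for $0<i<q$, and $\Delta_q/(1+x)$, are positive and analytic there. All these functions therefore extend to a thin complex sector about the positive axis.

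Use the basis $|i,j\rangle$, where $j$ is the eigenvalue of $K$. Put

$$
\xi=|0,0\rangle,\qquad D=\operatorname{diag}(a\Delta_i+2\Gamma j),\qquad \rho=k+|\Gamma|,\qquad \sigma=\Big(\frac{k|\Gamma|}{\rho^3}\Big)^{1/2}\le k^{-1/2}.
$$

In a sufficiently thin sector we have, for $i<q$,

$$
|\langle w|i\rangle|\le\frac{C|\Gamma|}{\rho},\qquad |D_{ij}|\ge c|\Gamma|(1+j)\ \text{ if }(i,j)\ne(0,0),\qquad |D_{qj}|\ge c\rho. \tag{5}
$$

*The correction.* Truncate the space to $j\le m=\lfloor\mu k\rfloor$, with a small constant $\mu$, and put $\tilde V=e^KVe^{-K}$. The operator $S$ only connects $j$ with $j+1$, with matrix element $\sqrt{(j+1)(k-j)}$.

On the complement of $\xi$ define

$$
F=|D|^{-1/2}\tilde V|D|^{-1/2},\qquad f=|D|^{-1/2}\tilde V\xi,\qquad f'=\xi^T\tilde V|D|^{-1/2}.
$$

By (5), an entry of $F$ is at most $C\sigma$ if either root index is below $q$. It is at most $C\sqrt\mu$ if both equal $q$. Each row and column has at most $2(q+1)$ nonzero entries, so we can fix $\mu$ such that $\|F\|\le1/4$. The same estimates give $\|f\|,\|f'\|\le C\sigma|\Gamma|^{1/2}$.

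The vector $\xi+|D|^{-1/2}y$, with $y$ in the complement of $\xi$, is an eigenvector of $D+\tilde V$ precisely when

$$
D|D|^{-1}y=-f-Fy+(f'y)\,|D|^{-1}y. \tag{6}
$$

On the ball $\|y\|\le2\|f\|$, the last term has Lipschitz constant at most $C\sigma^2\le C/k$. Thus (6) is solved by a contraction. The truncated Hamiltonian has an eigenvector

$$
\Phi=\xi+\chi,\qquad \|e^K\chi\|\le C\sigma. \tag{7}
$$

Written in terms of $\chi$, the iteration involves only $D^{-1}$ and $V$. Hence $\chi$ is analytic in the sector, also as a vector in the fixed spin basis. For real $\Gamma$, Cauchy's estimate gives $\|\partial_\Gamma\chi\|\le C\sigma/\Gamma$, and

$$
\int_0^\infty\sigma\,\frac{d\Gamma}{\Gamma}=2k^{-1/2}.
$$

The normalized vector $\hat\Phi$ therefore has path length at most $\ell_q+Ck^{-1/2}$.

Removing the truncation adds only the coupling from $j=m$ to $j=m+1$. By (7), the resulting residual in the eigenvalue equation is at most $Cke^{-m}$. Thus $Q=2|\hat\Phi\rangle\langle\hat\Phi|-1$ satisfies Lemma 1 with $\eta\le Ce^{-ck}$, and its length is at most twice that of $\hat\Phi$.

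Since $\sigma$ vanishes at both ends, $\hat\Phi(\infty)$ is the initial state and $P\hat\Phi(0)=0$. Hence $\vartheta=0$ initially and $p\le\sin^2(\vartheta/2)$ finally. Each of the $2r+1$ stretches traverses the path at most once, which gives (3). ∎

*Proof of (b).* We use $R(t)=e^{it\sum_jX_j}$ and $U(t)=e^{-itH_P}$, obtained at $s=0$ and $s=1$. Negative arguments of $R$ are available, because $R(\pi)$ is a scalar.

Suppose that the leaves are in a product state with $\bar W=\langle W\rangle\ge k/7$. The variance of $W$ is at most $k/4$. For $0\le\varphi<2\pi$, the pulse $U(\varphi/(\bar W-1))$ therefore acts as $e^{-i\varphi P}$, up to a global phase and an error $O(k^{-1/2})$.

If the leaves point along $x$ or $-y$, the condition on $\bar W$ still holds after $R(t)$ for $0\le t\le\pi/8$. We can thus apply $e^{-i\varphi P_t}$, where $P_t=R(-t)PR(t)$, while leaving the leaves unchanged to the same accuracy.

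The $P_t$ project on pairwise non-orthogonal vectors that span the symmetric root space. Two distinct, non-orthogonal rank-one projectors generate $\mathfrak u(2)$ on their span. Adding vectors one at a time gives $\mathfrak u(q+1)$. Every unitary on the symmetric root space is consequently a finite product of these operations, and the product does not depend on $k$.

First steer the root to $w$. Next apply $U(\pi/2)$, which turns the leaves from $x$ to $-y$. Then steer the root to $R(-\pi/4)w$ and apply $R(\pi/4)$. All spins now point up, with a state error $O(k^{-1/2})$, so $p\ge1-C/k$.

For $q=1$ it suffices to apply, in this order,

$$
U\Big(\frac{3\pi}{k-2}\Big),\quad R\Big(\frac\pi4\Big),\quad U\Big(\frac\pi2\Big),\quad R\Big(\frac\pi8\Big),\quad U\Big(\frac{\pi}{k\sin^2(\pi/8)-1}\Big),\quad R\Big(\frac\pi8\Big).
$$

The first two pulses turn the root up, and the third turns the leaves to $-y$. The last three turn the leaves up and form a spin echo for the root. ∎

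## 4. Annealing of an Ising chain as an optimal control problem

The root of the bush has unbounded degree. We now show that the separation also occurs with nearest-neighbour couplings in one dimension, and that one reversal suffices there. Let

$$
H_P=-bZ_1-LZ_1Z_2-\sum_{j=2}^{n-1}Z_jZ_{j+1}+\tfrac{11}{10}bZ_n,\qquad b=\frac1{4n},\qquad L=n^{13}. \tag{8}
$$

This can be viewed as a frustrated ring [11] with one pinned spin. The ground state has all spins down, and the first excited state has all spins up. Dividing $H_P$ by $L$ makes all couplings at most one and changes durations by at most a factor $L$.

The strongly coupled pair behaves as one spin with transverse field $\Gamma^2/L$ and longitudinal field $b$. It chooses its direction before the rest of the chain orders, and a slow sweep points it the wrong way. Its mixing angle is

$$
\tan\theta=\frac{\Gamma^2}{bL}.
$$

We define the *area* $\Theta$ of a schedule as the total variation of $\theta(t)$, including the initial and final jumps. Every monotonic schedule has $\Theta=\pi/2$. The control problem is to maximize $p$ for a given area.

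**Theorem 2.** *Consider (8), and let $\pi/2\le\Theta\le\pi$.*

*(a) Every schedule of duration $T$, with area at most $\Theta$ and at most $r$ reversals, satisfies*

$$
p\le\sin^2\frac\Theta2+C\Big[\frac{r+1}{n^2}+T\Big(\frac23\Big)^n\Big].
$$

*(b) There is a schedule of duration polynomial in $n$, with area at most $\Theta$ and at most one reversal, for which $p\ge\sin^2(\Theta/2)-Cn^{-2}$. It is monotonic when $\Theta=\pi/2$.*

In particular, the best monotonic success probability is $1/2+O(1/n)$ for every duration between a fixed polynomial and $(3/2)^n/n$. Raising the two bounds to the power $n$ gives the following.

**Corollary.** *Take $n$ uncoupled copies of (8), with $N=n^2$ spins. Every monotonic schedule of duration at most $(3/2)^{\sqrt N}/\sqrt N$ has $p\le C2^{-\sqrt N}$. A polynomial-time schedule with one reversal has $p\ge1-CN^{-1/2}$.*

## 5. Analysis of the conserved quantity

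Theorem 2(a) follows from the next statement, in which Var denotes total variation in operator norm. The observable is related to the almost conserved edge operators of Ref. [24]. Here it has to be followed through the critical point, and its length has to be determined.

**Proposition.** *Let $\hat Q=\cos\theta\,Z_2+\sin\theta\,X_1X_2$. There is a family $Q(\Gamma)$ satisfying Lemma 1 with $\eta\le C(2/3)^n$, such that $Q(0)=Z_2$, $Q(\infty)=X_1X_2$ and*

$$
\sup_\Gamma\|Q-\hat Q\|+\operatorname{Var}(Q-\hat Q)\le Cn^{-2}. \tag{9}
$$

Indeed, $Z_2$ and $X_1X_2$ anticommute, so the length traced by $\hat Q$ equals the area. Lemma 1 bounds the final angle by $\vartheta\le\Theta+C(2r+1)n^{-2}+\eta T$. The ground state has $Z_2=-1$, so $p\le\sin^2(\vartheta/2)$. This gives Theorem 2(a). The rest of this section proves the proposition.

*Fermionic form.* We use the standard transformation of Ref. [25]. Add a spin $0$, work in the sector $Z_0=1$, and interpret $Z_{n+1}$ as $1$. For $0\le j\le n$ put

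$$
\alpha_j=X_0\cdots X_{j-1}Y_j,\qquad \beta_j=X_0\cdots X_jZ_{j+1}.
$$

These operators anticommute pairwise and square to one. They satisfy $i\alpha_j\beta_j=Z_jZ_{j+1}$ and $i\alpha_j\beta_{j-1}=-X_j$. Hence

$$
H_\Gamma=-i\sum_{j,l}\alpha_jG_{jl}\beta_l,\qquad G_{jj}=J_j,\quad G_{j,j-1}=-\Gamma,\quad J=(b,L,1,\dots,1,-\tfrac{11}{10}b),
$$

and all other entries of $G$ vanish.

Let $\epsilon_1\le\dots\le\epsilon_{n+1}$ be the singular values of $G$, with real unit vectors satisfying $Gv^m=\epsilon_mu^m$. Write $\alpha(u)=\sum_ju_j\alpha_j$, so that $\|\alpha(u)\|=\|u\|$, and define $\beta(v)$ similarly. The commuting involutions $O_m=i\alpha(u^m)\beta(v^m)$ obey

$$
H_\Gamma=-\sum_m\epsilon_mO_m,\qquad \prod_mO_m=\operatorname{sgn}(\det G)\,Z_0=-Z_0. \tag{10}
$$

For $1/2\le\Gamma<\infty$ we define

$$
Q=O_2O_{n+1}. \tag{11}
$$

For $0<\Gamma<1/2$ we use the same formula, but with the matrix $G^\circ$ obtained by setting $J_n=0$. This makes $Q$ pass diabatically through the exponentially narrow avoided crossing. At the endpoints we take the values stated in the proposition. Until the end of this section, singular values and vectors refer to $G$ or $G^\circ$ according to the range of $\Gamma$.

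*The other singular values.* We claim that

$$
\epsilon_1\le\begin{cases}0,&\Gamma<1/2,\\ 0.99\,b,&\Gamma\ge1/2,\end{cases}\qquad \epsilon_3\ge\max\Big(|\Gamma-1|,\frac{1+\Gamma}{n}\Big),\qquad \epsilon_n\le\Gamma+1. \tag{12}
$$

The matrix $G^\circ$ has a zero column. For $G$, take a unit vector $z$ with $J_jz_j=\Gamma z_{j+1}$ for $j<n$. Since $z_{n-1}=\Gamma z_n$,

$$
\|G^Tz\|=\tfrac{11}{10}b|z_n|\le\tfrac{11}{10}b(1+\Gamma^2)^{-1/2},
$$

which proves the first bound.

If $y_0=y_n=0$, then $L\ge1$ gives

$$
\|Gy\|^2\ge\Big(1+\Gamma^2-2\Gamma\cos\frac\pi n\Big)\|y\|^2.
$$

The second bound follows from the min-max principle and $\sin(\pi/2n)\ge1/n$. Finally, deleting the entry $L$ is a rank-one change that leaves a matrix of norm at most $\Gamma+1$. The last two bounds hold for both matrices and every $\Gamma$.

*The isolated pair.* The nonzero part of the first two columns of $G$ is

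$$
G_0=\begin{pmatrix}b&0\\-\Gamma&L\\0&-\Gamma\end{pmatrix}.
$$

Denote its singular triples by $(\omega_\pm,u^\pm,v^\pm)$. At $b=0$ the singular values are $\gamma$ and $\gamma+L$, where $\gamma=(\sqrt{L^2+4\Gamma^2}-L)/2$. Thus

$$
\gamma\le\omega_-\le\gamma+b,\qquad \omega_+\ge\Gamma+L/2.
$$

For $\Gamma\ge b$ we have $\omega_-\ge b$, because $\|G_0y\|^2\ge b^2y_0^2+\Gamma^2y_1^2$. For $\Gamma\le b$ we have $\omega_-\ge b/2$, because $\omega_-\omega_+\ge bL$ and $\omega_+\le2L$.

It follows that

$$
|\epsilon_m-\omega_-|\ge c\min(\omega_-,L)\qquad(m\ne2). \tag{13}
$$

For $m=1$ this is immediate from (12). For $m\ge3$ and $\Gamma\le10$, use $\omega_-\le1/(2n)$ and $\epsilon_3\ge1/n$. For $m\ge3$ and $\Gamma\ge10$, use $\epsilon_3\ge\Gamma-1$ and

$$
\Gamma-\gamma=\frac{\Gamma L}{\Gamma+\gamma+L}\ge\frac13\min(\Gamma,L).
$$

*Comparison of the vectors.* Pad $u^\pm,v^\pm$ with zeros, let $e_j$ now denote coordinate vectors, and set

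$$
\tilde u=u^-+\kappa e_3,\qquad \kappa=\frac{u^-_2}{\Gamma}=-\frac{v_1^-}{\omega_-}.
$$

Direct multiplication gives, for $G$ and for $G^\circ$,

$$
G^T\tilde u-\omega_-v^-=\kappa e_3,\qquad Gv^--\omega_-\tilde u=-\omega_-\kappa e_3. \tag{14}
$$

We have $|\kappa|\le1/\Gamma$. The equation $Lv_1^-=\Gamma v_0^-+\omega_-u_1^-$ also gives $|\kappa|\le2\Gamma/(bL)+1/L$. Hence $|\kappa|\le C(bL)^{-1/2}$ for every $\Gamma$. Moreover $\omega_-|\kappa|\le1$. The residuals in (14), divided by the separation in (13), are therefore at most $Cb^{-3/2}L^{-1/2}\le Cn^{-5}$.

Expand $(\tilde u,v^-)$ in the eigenvectors of the symmetric matrix

$$
\begin{pmatrix}0&G\\G^T&0\end{pmatrix}, \tag{15}
$$

whose eigenvalues are $\pm\epsilon_m$. Its component outside the eigenvector for $+\epsilon_2$ has norm at most $Cn^{-5}$. For $(u^+,v^+)$ the residual is at most $1$, and all eigenvalues other than $+\epsilon_{n+1}$ are at distance at least $L/2-1$ from $\omega_+$. With suitable signs we obtain

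$$
\|u^2-u^-\|+\|v^2-v^-\|+\|u^{n+1}-u^+\|+\|v^{n+1}-v^+\|\le Cn^{-5},\qquad |\epsilon_2-\omega_-|\le Cn^{-5}\omega_-. \tag{16}
$$

*The length.* Let $Q^0$ be (11) formed with the vectors of the isolated pair. The three $2\times2$ minors of $G_0$ are $bL$, $-b\Gamma$ and $\Gamma^2$. Expanding $\alpha(u^-)\alpha(u^+)\beta(v^-)\beta(v^+)$ therefore gives

$$
Q^0=\frac{bL\,Z_2+b\Gamma\,Z_1X_2+\Gamma^2X_1X_2}{\sqrt{b^2L^2+b^2\Gamma^2+\Gamma^4}}.
$$

The three Pauli products anticommute, so $\|Q^0-\hat Q\|\le\sqrt{b/L}$.

Uniform closeness does not by itself control length, but the functions involved here are algebraic. The appendix shows that, on each of $(0,1/2)$ and $(1/2,\infty)$, every component of a vector difference in (16) has variation at most $Cn^2$ times its supremum. Each of the four differences thus has variation at most $Cn^{-2}$.

The same argument with bounded degree gives variation at most $C$ for $u^\pm$ and $v^\pm$, and at most $C\sqrt{b/L}$ for $Q^0-\hat Q$. Replacing the four factors of $Q$ one at a time now proves (9). The possible jumps at $0$, $1/2$ and $\infty$ have norm $O(n^{-5})$.

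*The commutator.* It vanishes unless $0<\Gamma<1/2$. In that range it is $\frac{11}{10}sb\,[Z_n,Q]$, with $Z_n=i\alpha_n\beta_n$. For either of the two modes, the equation $G^{\circ T}G^\circ v=\epsilon^2v$ gives

$$
(1+\Gamma^2-\epsilon^2)v_j=\Gamma(v_{j-1}+v_{j+1})\quad(2\le j\le n-1),\qquad v_n=0.
$$

One mode has $\epsilon\le1/4$ and the other has $\epsilon\ge L/4$. In both cases $|1+\Gamma^2-\epsilon^2|\ge\frac{13}{6}\Gamma$. Backward induction yields $|v_j|\le\frac23|v_{j-1}|$.

Since $u_n=-\Gamma v_{n-1}/\epsilon$ and $\epsilon\ge b/4$, we get $b|u_n|\le C(2/3)^n$. Finally, $\|[Z_n,\alpha(u)]\|=2|u_n|$ and $[Z_n,\beta(v)]=0$. This proves the bound on $\eta$ and completes the proposition. ∎

## 6. Optimal pulse-sequences

We now prove Theorem 2(b). As in Ref. [4], the sequence uses half-turns about a fixed field. Here all singular values refer to $G$.

By (10), the physical eigenstates correspond to the sign patterns with an odd number of $O_m=-1$. The three lowest have a single negative sign, at $m=1,2,3$ respectively. The first two gaps of $H(s)$ are therefore

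$$
g_1=2s(\epsilon_2-\epsilon_1),\qquad g_2=2s(\epsilon_3-\epsilon_2).
$$

Let $\Pi(\Gamma)$ project on the two lowest levels. For $\Gamma\ge1/2$, the observable $Q$ equals $+1$ on the ground state and $-1$ on the first excited state. A pause of duration $\pi/g_1$ thus acts on the range of $\Pi$ as $Q$, up to a phase.

Put

$$
\phi=\frac\Theta2-\frac\pi4,\qquad \Gamma_h=n^9,\qquad \Gamma_l=n^4,\qquad \Gamma_\phi=\max\big(\Gamma_l,\sqrt{bL\tan\phi}\,\big).
$$

The schedule has four stages.

1. Increase $s$ linearly from $0$ until $\Gamma=\Gamma_h$.
2. Jump to $\Gamma_l$ and pause for time $\pi/g_1(\Gamma_l)$.
3. Jump to $\Gamma_\phi$ and pause for time $\pi/g_1(\Gamma_\phi)$.
4. Jump to $\Gamma_l$ and increase $s$ linearly to $1$.

The only reversal is the jump in stage 3, and it is absent when $\phi=0$. The area is at most $\pi/2+2\phi=\Theta$.

*The ramps.* We use Theorem 3 of Ref. [26] in the following form. Suppose that a group of at most two eigenvalues is separated from the rest by a gap $g$ along a linear ramp of duration $\tau$, and that the total change of the Hamiltonian has norm $\nu$. Then the corresponding spectral projector is transported with error at most $C\tau^{-1}(\nu/g^2+\nu^2/g^3)$.

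For $\Gamma\ge1/2$, Eqs. (12) and (16) give $g_1\ge cs\omega_-$. Thus $g_1\ge cn^{-4}$ in stage 1, and both pauses have polynomial duration.

In stage 4, testing $G$ on the span of $v^-$ and $e_n$ gives $\epsilon_2\le\max(\omega_-,\frac{11}{10}b)\le1/(2n)$. Hence $g_2\ge1/n$ by (12). Ramps of polynomial duration therefore transport the ground state in stage 1, and the range of $\Pi$ in stage 4, with error at most $n^{-2}$.

*The pauses.* For $\Gamma_l\le\Gamma\le\Gamma_h$ we have

$$
\|\Pi(\Gamma)-\Pi_0\|\le Cn^{-3},\qquad \Pi_0=\frac{1+Z_1Z_2}{2}\otimes|+\rangle\langle+|^{\otimes(n-2)}. \tag{17}
$$

To see this, consider $-LZ_1Z_2-\Gamma\sum_jX_j$. Its two lowest levels are separated from the rest by at least $\Gamma$, and their projector is within $C\Gamma/L$ of $\Pi_0$. The remaining terms of $H_\Gamma$ have norm at most $n$, so they move this projector by at most $Cn/\Gamma$.

On the range of $\Pi_0$, the operators $Z_2$ and $X_1X_2$ act as $\sigma_z$ and $\sigma_x$. By (9) and (17), we may follow this effective spin with error $O(n^{-2})$. Measure angles from the $z$ axis in the $xz$ plane.

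After stage 1 the spin is at angle $\pi/2$. The half-turn about $z$ in stage 2 takes it to $-\pi/2$. The half-turn about the axis at angle $\phi$ takes it to $\pi/2+2\phi=\Theta$. At the beginning of the last ramp we therefore have

$$
\langle Q(\Gamma_l)\rangle=\cos\Theta+O(n^{-2}).
$$

During that ramp, $Q$ traces a length at most $\theta(\Gamma_l)+Cn^{-2}=O(n^{-2})$. Lemma 1 then gives $\langle Z_2\rangle=\cos\Theta+O(n^{-2})$ at the end. The final state lies within $O(n^{-2})$ of the span of the all-up and all-down states. Hence

$$
p=\sin^2\frac\Theta2+O(n^{-2}),
$$

which proves Theorem 2(b). ∎

By Duhamel's formula, the jumps can be replaced by linear ramps of inverse polynomial duration. The control can thus be made continuous without changing its area, its number of reversals or the order of its error.

## 7. Conclusion

In this article we showed that the area constraint of a monotonic sweep persists in many-spin systems for exponentially long times. On an Ising chain it determines the optimal success probability asymptotically, and one reversal reduces the time needed for high fidelity from exponential to polynomial. On unweighted satisfiability problems it gives an infinite hierarchy in the number of reversals.

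For local interactions, our lower bounds are exponential in the number of spins when a high success probability is required in a single run. The bounds that also make this probability very small use uncoupled copies and are exponential in $\sqrt N$. We leave open whether that exponent can be made linear for two-body interactions, and whether the frustrated ring with size-independent couplings [11, 15] shows the same separation.

## Appendix

We prove the variation estimate used in Sec. 5. Order the coordinates of (15) as $u_0,v_0,u_1,v_1,\dots$, omitting $v_n$ in the case of $G^\circ$. The result is a tridiagonal matrix of size $d\le2n+2$. Its entries are affine in $\Gamma$ and its off-diagonal entries are nonzero for $\Gamma>0$. Its eigenvalues $\lambda_m$ are therefore simple, and its unit eigenvectors can be chosen analytic.

Let $\mathcal P(\lambda,\Gamma)$ be its characteristic polynomial, and let $\mathcal P_l$ be that of the matrix with row and column $l$ deleted. Taking the residue of a diagonal entry of the resolvent shows that component $y$, at position $l$, of a unit eigenvector satisfies $y^2\partial_\lambda\mathcal P=\mathcal P_l$. Hence $y$ is a zero of

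$$
\mathcal R(y,\Gamma)=\prod_{m=1}^d\Big[y^2\,\partial_\lambda\mathcal P(\lambda_m,\Gamma)-\mathcal P_l(\lambda_m,\Gamma)\Big].
$$

This is a polynomial, because it is symmetric in the eigenvalues. Its leading coefficient in $y$ is the discriminant up to sign, so it is nonzero. Its degree is $2d$ in $y$. Since $\lambda_m=O(\Gamma)$ at infinity, its degree in $\Gamma$ is at most $d(d-1)$.

The corresponding component $y^0$ for the isolated pair is either zero or, by the same argument with $d=5$, algebraic of bounded degree. Eliminating $y^0$ by a resultant shows that $\zeta=y-y^0$ satisfies a nonzero polynomial equation of degree $O(n^2)$ in $\Gamma$. Apart from finitely many values, $\zeta$ therefore takes each value at most $Cn^2$ times. Consequently

$$
\operatorname{Var}\zeta=\int_{\mathbb R}\#\{\Gamma:\zeta(\Gamma)=t\}\,dt\le Cn^2\sup|\zeta|.
$$
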